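# EXCHANGEABLE SEQUENCES THAT ARE NEARLY MIXTURES

Claude

*Autonomous unpublished manuscript*

Suppose $X_1,\dots,X_n$ are exchangeable, with values in an arbitrary measurable space $S$, and their joint law is within variation distance $2\varepsilon$ of a mixture of i.i.d. laws, where $0<\varepsilon\le1$. We show that the law of $X_1,\dots,X_k$ is then within
$$\varepsilon\Delta_k+C(k/n)\,\varepsilon\log(e/\varepsilon)$$
of such a mixture. Here $C$ is an absolute constant, and $\Delta_k$ is the worst error in the usual finite de Finetti theorem. If $k\ge2$ and $S$ has a nontrivial measurable subset, the smaller of this bound and $2\varepsilon$ is best possible up to an absolute factor. In particular, the logarithm is needed even for coin tossing. The same results hold in trace norm for permutation-invariant states, and for bosonic states, of finite-dimensional quantum systems.

The main tool is a truncation inequality for $U$-statistics whose mean is nonnegative under every i.i.d. law.

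## 1. Introduction

The finite form of de Finetti's theorem says that a short piece of a long exchangeable sequence is nearly a mixture of i.i.d. sequences. Let $(S,\mathcal B)$ be a measurable space. Let $S^*$ be the set of probabilities on it, with the $\sigma$-field generated by the maps $q\mapsto q(A)$. For a probability $\mu$ on $S^*$, call $P_{\mu k}=\int q^k\,\mu(dq)$ a *mixture*. If $P$ is a probability on $S^n$, write $P_k$ for the law of the first $k$ coordinates. The variation norm is $\|P-Q\|=2\sup_A|P(A)-Q(A)|$.

Diaconis and Freedman (1980) proved that if $P$ is exchangeable and $\mu$ is the law of the empirical measure, then

$$\|P_k-P_{\mu k}\|\le\min\{k(k-1)/n,\ 2ck/n\}\qquad\text{for all }k\le n,\tag{1}$$

where $c\le\infty$ is the cardinality of $S$. They also showed that both rates are sharp.

The bound (1) is the same for every $P$. Yet if $P$ is itself a mixture, the true error is zero. What happens if $P$ is nearly a mixture? Put
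$$d_k(P)=\inf_\mu\|P_k-P_{\mu k}\|.$$
Clearly $d_k(P)\le d_n(P)$. One might hope that the two reasons for $d_k(P)$ to be small multiply, so that for 0–1 variables $d_k(P)$ is at most a constant times $(k/n)\,d_n(P)$.

This is false. Toss a coin $n\ge2$ times, with chance $b<\frac12$ of a 1. Now move the mass $b^n$ from $(1,\dots,1)$ to $(0,\dots,0)$, and call the result $P$. Then $d_n(P)\le2b^n$. The function $(x_1-b)(x_2-b)$ has oscillation $1-b$. Its mean is nonnegative under every mixture, and is $-(1-2b)b^n$ under $P$. So

$$d_2(P)\ge\frac{1-2b}{1-b}\,2b^n\ge\frac{1-2b}{1-b}\,d_n(P)>0.\tag{2}$$

Since $b$ can be arbitrarily small, even $d_2\le0.99\,d_n$ fails for every $n$.

Our main result is that the two effects do multiply, apart from a logarithm. Call a sequence $\delta_1,\dots,\delta_n$ *admissible* if for every exchangeable $P$ on $S^n$ there is a $\mu$ with $\|P_k-P_{\mu k}\|\le\delta_k$ for all $k\le n$. For example, the right side of (1) is admissible. Throughout, $C=1350$; no attempt has been made to optimize constants.

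**(3) THEOREM.** *Let $(S,\mathcal B)$ be any measurable space, let $\delta_1,\dots,\delta_n$ be admissible, and let $0<\varepsilon\le1$. Suppose $P$ is exchangeable on $S^n$, and $\|P-Q\|\le2\varepsilon$ for some mixture $Q$. Then there is a probability $\mu$ on $S^*$ such that*
$$\|P_k-P_{\mu k}\|\le\varepsilon\{\delta_k+C(k/n)\log(e/\varepsilon)\}\qquad\text{for all }k\le n.$$

As in (1), one $\mu$ serves for all $k$. It is obtained by separation, and in general it cannot be the law of the empirical measure.

Here is an explicit form. Stam (1978) bounded the relative entropy between $k$ draws without and with replacement, from an urn with $n$ balls of $c$ colors, by $(c-1)k(k-1)/\{2(n-1)(n-k+1)\}$. By Pinsker's inequality, $2c$ may therefore be replaced by $3\sqrt c$ in (1); the case $k>n/2$ is trivial. So (3) gives

$$\|P_k-P_{\mu k}\|\le\frac kn\,\varepsilon\,\bigl\{\min(k,3\sqrt c)+C\log(e/\varepsilon)\bigr\}\qquad\text{for all }k\le n.\tag{4}$$

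At $\varepsilon=1$ this recovers both rates in (1).

To describe the worst case, let $\omega_k(\varepsilon)$ be the supremum of $d_k(P)$ over exchangeable $P$ on $S^n$ which are within $2\varepsilon$ of some mixture. Let $\Delta_k=\omega_k(1)$, the worst error when nothing is assumed. Both quantities depend also on $n$ and $S$.

**(5) THEOREM.** *Suppose $\mathcal B$ contains a set other than $\emptyset$ and $S$. Let $2\le k\le n$ and $0<\varepsilon\le1$. Then*
$$\varepsilon\Delta_k\le\omega_k(\varepsilon)\le\varepsilon\Delta_k+C(k/n)\,\varepsilon\log(e/\varepsilon).$$
*Moreover, the ratio of $\omega_k(\varepsilon)$ to*
$$\varepsilon\min\{1,\ \Delta_k+(k/n)\log(e/\varepsilon)\}$$
*lies between two positive absolute constants.*

So, for coin tossing, $\omega_k(\varepsilon)=o(\varepsilon)$ if and only if $k\log(e/\varepsilon)=o(n)$. The size of the state space affects only the term $\Delta_k$. Theorem (5) is proved in Section 4.

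Theorem (3) rests on the next estimate. If $f$ is a bounded symmetric measurable function on $S^k$, let $\|f\|$ be its sup norm. Let $\bar f$ be its $U$-statistic on $S^n$, that is, the average of $f$ over all sets of $k$ coordinates. Thus $R(\bar f)=R_k(f)$ for exchangeable $R$.

**(6) THEOREM.** *Let $p$ be a positive integer. Let $W=f_0+\sum_{k\ge1}\bar f_k$, where $f_0$ is a constant, $f_k$ is bounded, symmetric and measurable on $S^k$, and*
$$f_k=0\ \text{ for }k>n/(30p),\qquad\sum_{k\ge1}k\|f_k\|\le n/(30p).$$
*Suppose $q^n(W)\ge0$ for every $q\in S^*$. Then, for every $q\in S^*$,*
$$q^n(\min\{W,21\})\ge\min\{q^n(W),2\}-21\cdot4^{-p}.$$

This is proved in Section 2. It says that $W$ can be cut off at a fixed level and still have essentially nonnegative mean, for all $q$ at once.

PROOF OF THEOREM (3) FOR FINITE $S$. Let $p$ be the integer part of $\log(e/\varepsilon)$. Then $p\ge1$ and $4^{-p}\le\varepsilon$. Put $b_k=\varepsilon(\delta_k+Cpk/n)$, and suppose that no $\mu$ satisfies $\|P_k-P_{\mu k}\|<b_k$ for all $k$.

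The $n$-tuples $(P_{\mu1},\dots,P_{\mu n})$ form a convex set. It misses the open convex set of $n$-tuples of exchangeable signed measures whose $k$th member is at distance less than $b_k$ from $P_k$. Separate these two sets. We get a constant $f_0$ and symmetric functions $f_1,\dots,f_n$, not all zero, such that $U=f_0+\sum\bar f_k$ satisfies

$$q^n(U)\ge0\ \text{ for all }q,\qquad P(U)\le-\sum_{k\ge1}b_k\|f_k\|.\tag{7}$$

Rescale so that $\sum k\|f_k\|=n/(30p)$, and put $D=\sum\delta_k\|f_k\|$. The second part of (7) becomes

$$P(U)\le-\varepsilon(D+45).\tag{8}$$

By admissibility and the first part of (7), $R(U)\ge-D$ for every exchangeable probability $R$. Since $U$ is symmetric, $U\ge-D$.

Let $V$ be the sum of the $\bar f_k$ with $k>n/(30p)$. The normalization makes $|V|\le1$. Put
$$W=U-V+1,\qquad g=\min\{W,21\}+V-1.$$
Then $W\ge U\ge-D$, so

$$g\le U\qquad\text{and}\qquad-D-2\le g\le21.\tag{9}$$

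Theorem (6) applies to $W$, and shows that for every $q$,
$$q^n(g)\ge\min\{q^n(U),\ 1+q^n(V)\}-21\varepsilon\ge-21\varepsilon.$$
Hence $Q(g)\ge-21\varepsilon$. The oscillation of $g$ is at most $D+23$, so
$$P(U)\ge P(g)\ge Q(g)-\varepsilon(D+23)\ge-\varepsilon(D+44).$$
This contradicts (8). □

General spaces are treated in Section 3, along with the quantum versions of (3) and (5).

*Remark.* The term $\varepsilon\delta_k$ pays for mass added to $Q$, and the logarithmic term pays for mass removed. Suppose mass is only removed: $Q=(1-\varepsilon)P+\varepsilon B$ for a probability $B$, with $\varepsilon\le\frac12$. This holds, for instance, if $P$ is $Q$ conditioned on a symmetric event of probability $1-\varepsilon$. The last step of the proof then becomes $(1-\varepsilon)P(g)\ge-42\varepsilon$, and the lower bound on $g$ is not needed. So (3) holds with $\delta_k$ replaced by 0 and $C$ by $2C$, whatever the state space.

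We know of no earlier de Finetti bound for $d_k(P)$ in terms of $d_n(P)$, beyond the trivial one. Gavalakis, Johnson and Kontoyiannis (2024) survey the bounds in variation and in relative entropy. The bound of Berta, Gavalakis and Kontoyiannis (2023) does depend on $P$, through mutual information, but it does not vanish on all mixtures. Lacker (2021) obtains the rate $k/n$ for the distance to a single power $q^k$, for certain particle systems, by using their dynamics. Passing from de Finetti bounds to nonnegative polynomials by duality is a standard step; see Jeronimo, Wu and Xu (2026), and compare de Klerk, Laurent and Parrilo (2006). The step we add is the truncation of the separating statistic.

## 2. Moment bounds for averages over subsamples

We prove (6) for operators, which costs nothing extra and will be needed in Section 3. For ordinary $U$-statistics of growing order, moment bounds of the kind used below were obtained by Ritzwoller and Syrgkanis (2026), by decoupling. Our argument instead counts the tensor factors orthogonal to a fixed vector. This device comes from the theory of Bose gases; see Pickl (2011) and Lewin, Nam, Serfaty and Solovej (2015). It is combined with an iteration along a scale of norms, as in Ovsyannikov's proof of the Cauchy–Kovalevskaya theorem.

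Let $\mathcal H$ be a real or complex Hilbert space. A *kernel of order $k$* is a bounded self-adjoint operator $f$ on $\mathcal H^{\otimes k}$ which commutes with permutations of the factors. Let $\|f\|$ be its operator norm. Let $\bar f$ be the operator on $\mathcal H^{\otimes n}$ obtained by averaging $f$ over all sets of $k$ factors. Abbreviate $\psi^{\otimes k}$ to $\psi^k$. Functions of self-adjoint operators are defined by the spectral theorem.

**(10) THEOREM.** *Let $W=f_0+\sum\bar f_k$, where $f_0$ is a real constant and the $f_k$ are kernels of order $k$ satisfying the two displayed conditions in (6). Suppose $G(\chi)=\langle\chi^n,W\chi^n\rangle$ is nonnegative for every unit vector $\chi$. Then, for every unit vector $\psi$,*
$$\langle\psi^n,\min\{W,21\}\psi^n\rangle\ge\min\{G(\psi),2\}-21\cdot4^{-p}.$$

To get (6), take $\mathcal H=L^2(q)$ and $\psi=1$, and let functions act by multiplication. If $\chi$ is a unit vector, $G(\chi)$ is the mean of $W$ under the $n$th power of the probability $\chi^2q$.

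Fix $\psi$, and write $G=G(\psi)$. Let $\pi_i$ be the projection onto $\psi^\perp$ in the $i$th factor. Put
$$N=\pi_1+\dots+\pi_n,\qquad\theta=1+1/p,\qquad|v|_z=\|z^{N/2}v\|.$$
When a kernel of order $k$ is under discussion, it acts on the first $k$ factors, and $E_j$ is the projection onto the eigenspace where $\pi_1+\dots+\pi_k=j$. A vector in $\mathcal H^{\otimes n}$ is *symmetric* if it is fixed by all permutations of the factors.

**(11) LEMMA.** *Let $f$ be a kernel of order $k$. Let $t=pk/n$, $z\ge1$ and $y=z\theta$. If $v$ is symmetric, then*
$$|\bar fv|_z\le|v|_{z\theta^2}\sum_{i,j=0}^ky^{(i-j)/2}\,t^{(i+j)/2}\,\|E_ifE_j\|.$$

PROOF. We first show that for symmetric $u$,

$$\|E_ju\|\le t^{j/2}|u|_\theta.\tag{12}$$

The projection $E_j$ is bounded above by the sum of $\prod_{i\in J}\pi_i$ over the $j$-subsets $J$ of $\{1,\dots,k\}$. The same sum over the $j$-subsets of $\{1,\dots,n\}$ is $\binom Nj$. By symmetry, all these products have the same expectation in $u$. Also $\binom Nj\le p^j\theta^N$, by the binomial theorem. So
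$$\|E_ju\|^2\le\binom kj\binom nj^{-1}\Bigl\langle u,\binom Nju\Bigr\rangle\le(k/n)^jp^j\langle u,\theta^Nu\rangle,$$
which is (12).

Now let $w$ be a symmetric unit vector. Put $w'=\theta^{-N/2}w$ and $v'=y^{N/2}v$. By symmetry, $\bar f$ may be replaced by $f$ in $\langle z^{N/2}w,\bar fv\rangle$. Since $f$ commutes with $\pi_i$ for $i>k$,
$$\langle w,z^{N/2}\bar fv\rangle=\langle w',y^{N/2}fy^{-N/2}v'\rangle=\sum_{i,j}y^{(i-j)/2}\langle E_iw',fE_jv'\rangle.$$
By (12), $\|E_iw'\|\le t^{i/2}$ and $\|E_jv'\|\le t^{j/2}|v|_{z\theta^2}$. Take the supremum over $w$; this suffices because $z^{N/2}\bar fv$ is symmetric. □

Next we isolate the linear part of $W$. Define $\xi_k\in\psi^\perp$ by
$$\langle\chi,\xi_k\rangle=\langle\chi\otimes\psi^{k-1},f_k\psi^k\rangle\qquad\text{for all }\chi\perp\psi,$$
and put $\xi=\sum k\xi_k$. The nonnegativity of $G(\cdot)$ is used to bound $\xi$, by the familiar estimate for the derivative of a nonnegative function (Glaeser, 1963).

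**(13) LEMMA.** $\|\xi\|^2\le nG/(10p)$.

PROOF. Suppose $\xi\ne0$. Put $\psi_s=\psi\cos s+(\xi/\|\xi\|)\sin s$ and $\varphi(s)=G(\psi_s)$. Then $\varphi\ge0$ on the whole line, and $\varphi'(0)=2\|\xi\|$.

The derivative $\psi_s'$ is a unit vector orthogonal to $\psi_s$, and $\psi_s''=-\psi_s$. So the first and second derivatives of $\psi_s^k$ have squared norms $k$ and $k^2+4\binom k2\le3k^2$. Consequently
$$|\varphi''|\le(2+2\sqrt3)\sum k\|f_k\|\le n/(5p).$$
By Taylor's theorem, $0\le G+2\|\xi\|s+ns^2/(10p)$ for all real $s$. The discriminant of this quadratic cannot be positive. □

**(14) LEMMA.** $\|(W-G)^p\psi^n\|\le(\sqrt G+3)^p$.

PROOF. For $\eta\perp\psi$, let $h(\eta)$ be the kernel of order 1 given by $u\mapsto\langle\psi,u\rangle\eta+\langle\eta,u\rangle\psi$. Let $L_k$ be the sum of $k$ copies of $h(\xi_k)$, one acting on each factor of $\mathcal H^{\otimes k}$. Put
$$r_k=f_k-\langle\psi^k,f_k\psi^k\rangle-L_k.$$
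Since $\bar L_k=k\,\overline{h(\xi_k)}$,
$$W-G=\overline{h(\xi)}+\sum\bar r_k.$$

We estimate the blocks of $r_k$. The vector $E_1f_k\psi^k$ is the sum of the $k$ orthogonal products having $\xi_k$ in one place and $\psi$ in the others. So it equals $L_k\psi^k$, and $k\|\xi_k\|^2\le\|f_k\|^2$. It follows that $E_ir_kE_j=0$ when $i+j\le1$.

The operator $L_k$ is the sum of a part which lowers $\pi_1+\dots+\pi_k$ by one, and the adjoint of that part. If $u$ is in the range of $E_j$, the Cauchy–Schwarz inequality gives
$$\|E_{j-1}L_ku\|^2\le k\|\xi_k\|^2\sum_{i\le k}\|\pi_iu\|^2\le j\|f_k\|^2\|u\|^2.$$
So $\|E_ir_kE_j\|/\|f_k\|$ is at most 2 if $i=j$, at most $1+\max(i,j)^{1/2}$ if $|i-j|=1$, and at most 1 otherwise. In every case,
$$\|E_ir_kE_j\|\le(i+j)\|f_k\|\qquad\text{for }i+j\ge2.$$

Now use (11), with $z\ge1$ and $y=z\theta\le e^2$. If $f_k\ne0$, then $t=pk/n\le1/30$, so $e\sqrt t\le\frac12$. Also $y^{(i-j)/2}\le e^i$, and $\sum_{i\le l}e^i\le2e^l$. Grouping terms by $l=i+j$, the sum in (11) for $r_k$ is at most
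$$2\|f_k\|\sum_{l\ge2}l\,(e\sqrt t)^l\le12e^2t\|f_k\|\le90(pk/n)\|f_k\|.$$
These bounds add up to at most 3. By (13), the sum in (11) for $h(\xi)$ is at most
$$(e+e^{-1})(p/n)^{1/2}\|\xi\|\le\sqrt G.$$
Therefore, for symmetric $v$,
$$|(W-G)v|_z\le(\sqrt G+3)\,|v|_{z\theta^2}.$$
Apply this successively with $z=1,\theta^2,\dots,\theta^{2p-2}$, which is allowed because $\theta^{2p}\le e^2$. Finally, $N\psi^n=0$, so $|\psi^n|_z=1$ for every $z$. □

PROOF OF THEOREM (10). Let $Y$ be a random variable whose law is the spectral measure of $W$ at $\psi^n$. Its mean is $G$. Lemma (14) says that $E(Y-G)^{2p}\le\sigma^{2p}$, where $\sigma=\sqrt G+3$. We must bound $E\min\{Y,21\}$ from below.

Suppose $G\le9$. Then $\sigma\le6$, and $a=21-G$ lies between 12 and 21. So
$$E(Y-21)^+\le E(Y-G)^{2p}/a^{2p-1}\le21\cdot4^{-p},$$
and $E\min\{Y,21\}\ge G-21\cdot4^{-p}$.

Suppose $G>9$. Then $E(Y-G)^2\le\sigma^2\le4G$. Since $(4-Y)^+\le(Y-G)^2/\{4(G-4)\}$,
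$$E\min\{Y,21\}\ge4-E(4-Y)^+\ge4-\frac G{G-4}>2.\qquad\square$$

## 3. General range spaces and quantum states

When $S$ is infinite, a separating functional need not be given by a function. But it is given by a function on the measures that matter, and no topological assumption on $S$ is required.

PROOF OF THEOREM (3). Write $Q=P_{\lambda n}$, and define $p$ and $b_k$ as before. Suppose again that no $\mu$ has $\|P_k-P_{\mu k}\|<b_k$ for all $k$. Apply the Hahn–Banach theorem in the product of the Banach spaces of finite exchangeable signed measures on $S^1,\dots,S^n$. We get a constant $f_0$ and bounded linear functionals $\Lambda_k$, not all zero, such that
$$\Lambda(R)=f_0+\sum\Lambda_k(R_k)$$
is nonnegative for every mixture $R$, while $\Lambda(P)\le-\sum b_k\|\Lambda_k\|$.

Normalize by $\sum k\|\Lambda_k\|=n/(30p)$, and put $D=\sum\delta_k\|\Lambda_k\|$. Then $\Lambda(P)\le-\varepsilon(D+45)$. By admissibility, $\Lambda(R)\ge-D$ for every exchangeable probability $R$.

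The exchangeable signed measures absolutely continuous with respect to $P_k+Q_k$ form the space $L^1(P_k+Q_k)$ over the $\sigma$-field of symmetric sets. On this space, $\Lambda_k$ is integration against a symmetric measurable $f_k$ with $\|f_k\|\le\|\Lambda_k\|$. Put $U=f_0+\sum\bar f_k$. Then
$$\Lambda(R)=R(U)\qquad\text{for every exchangeable probability }R\ll P+Q.$$
In particular, (8) holds. Also $U\ge-D$ almost everywhere for $P+Q$. Otherwise, conditioning $(P+Q)/2$ on the symmetric event $\{U<-D\}$ would produce an $R$ with $\Lambda(R)<-D$.

It remains to find a substitute for the first part of (7). Choose a countable field in $\mathcal B$, generating a $\sigma$-field $\mathcal C$, such that each $f_k$ is $\mathcal C^k$-measurable. Let $\chi$ be a simple function over this field, with rational values. When $q(\chi^2)>0$, put $q_\chi=\chi^2q/q(\chi^2)$. Let $\Gamma$ be the measurable set of $q$ for which $q(\chi^2)>0$ and $(q_\chi)^n(U)<0$. If $\lambda(\Gamma)>0$, then
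$$R=\lambda(\Gamma)^{-1}\int_\Gamma(q_\chi)^n\,\lambda(dq)$$
is a mixture with $R\ll Q$ and $\Lambda(R)=R(U)<0$. This is impossible, so $\lambda(\Gamma)=0$.

There are countably many such $\chi$, and they are dense in the real space $L^2(S,\mathcal C,q)$ for every $q$. So, for $\lambda$-almost every $q$, we have $\langle\chi^n,U\chi^n\rangle\ge0$ for all unit vectors $\chi$ in that space.

Define $V$, $W$ and $g$ as in Section 1. Theorem (10) gives $q^n(g)\ge-21\varepsilon$ for $\lambda$-almost every $q$, so $Q(g)\ge-21\varepsilon$. The inequalities (9) hold almost everywhere for $P+Q$. The contradiction to (8) follows as before. □

We turn to quantum states; Section 4 uses this material only in its last proof. Exchangeable probabilities on $S^n$ have two standard analogues.

- In the *permutation-invariant* setting, they are replaced by density matrices on $(\mathbb C^d)^{\otimes n}$ which commute with permutations. A mixture is an average of powers $\tau^{\otimes n}$ of density matrices on $\mathbb C^d$.
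- In the *bosonic* setting, they are replaced by density matrices supported on the symmetric subspace. A mixture is an average of powers of pure states.

In both settings, $P_k$ is the partial trace onto $k$ factors, $P(U)$ means $\operatorname{tr}PU$, and the distance between states is the trace norm. Admissible sequences, $d_k$, $\omega_k$ and $\Delta_k$ are then defined as before.

**(15) THEOREM.** *Let $2\le d<\infty$. Theorems (3) and (5) hold in both quantum settings, with the same constants.*

PROOF OF THE ANALOGUE OF (3). Follow the proof for finite $S$. Separation takes place in the spaces of Hermitian operators commuting with permutations, where the dual of the trace norm is the operator norm. It yields kernels $f_k$ and an operator $U$ satisfying (7) and (8), with the appropriate powers in place of $q^n$.

In the permutation-invariant setting, admissibility gives $U\ge-D$: to see this, average any pure state on $(\mathbb C^d)^{\otimes n}$ over permutations. In the bosonic setting, it gives $U\ge-D$ on the symmetric subspace. That subspace is invariant under $U$, $V$, $W$ and $g$, and we restrict these operators to it.

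The operators $V$ and $W$ need not commute. However, $-1\le V\le1$ gives $W\ge U\ge-D$. By the spectral theorem, $\min\{W,21\}$ is at most $W$, and lies between $-D$ and 21. So (9) holds in the operator order.

In the bosonic setting, apply (10) with $\mathcal H=\mathbb C^d$. In the permutation-invariant setting, apply it with $\mathcal H=\mathbb C^d\otimes\mathbb C^d$ and kernels $f_k\otimes I$. The reduced states of the unit vectors of this space are exactly the density matrices on $\mathbb C^d$. In either case, $g$ has mean at least $-21\varepsilon$ in every power, and the proof ends as before. □

The analogue of (5) is proved at the end of Section 4.

The quantum bounds of Christandl, König, Mitchison and Renner (2007) were recently improved by Jeronimo, Wu and Xu (2026, Theorem 1.3). In our normalization, their result gives $\Delta_k\le8k\sqrt d/n$ for bosonic states and $\Delta_k\le8kd/n$ for permutation-invariant states, where $2\le k\le n$. So a bosonic state within $2\varepsilon$ of a mixture satisfies
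$$d_k(P)\le\frac kn\,\varepsilon\,\bigl\{8\sqrt d+C\log(e/\varepsilon)\bigr\}.$$
For permutation-invariant states, replace $\sqrt d$ by $d$.

## 4. Both terms are needed

We begin with the term $\varepsilon\Delta_k$. The example adds a small amount of a bad probability to a suitably chosen mixture.

**(16) PROPOSITION.** $\omega_k(\varepsilon)\ge\varepsilon\Delta_k$.

PROOF. Let $R$ be exchangeable on $S^n$. The mixtures form a convex set. So there is a linear functional $\Lambda$ of norm at most 1 with
$$\Lambda(R_k)=a-d_k(R),\qquad\text{where }a=\inf_\mu\Lambda(P_{\mu k}).$$
Given $\eta>0$, choose $\lambda$ with $\Lambda(P_{\lambda k})\le a+\eta$. Put $P=(1-\varepsilon)P_{\lambda n}+\varepsilon R$. This is within $2\varepsilon$ of $P_{\lambda n}$, and $\Lambda(P_k)\le a+\eta-\varepsilon d_k(R)$. Thus $d_k(P)\ge\varepsilon d_k(R)-\eta$. □

For the logarithmic term, take $S=\{0,1\}$ and $2\le k\le n$. Let $m$ be the integer part of $k/2$, so $k/3\le m\le k/2$. Let $I_1$ be the indicator that the first $m$ coordinates all vanish, and $I_2$ the indicator that the next $m$ all vanish. For $0\le a\le1$, put
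$$f_a=(I_1-a)(I_2-a).$$
Then $|f_a|\le1$. For a coin with chance $u$ of a 1, the mean of $f_a$ is $\{(1-u)^m-a\}^2\ge0$. Therefore

$$d_k(P)\ge-P(f_a).\tag{17}$$

Diaconis and Freedman found the order of $\Delta_k$ for coin tossing by an asymptotic argument. We need a lower bound valid for all $k$ and $n$, and (17) supplies one.

**(18) LEMMA.** *If $S=\{0,1\}$ and $2\le k\le n$, then $\Delta_k\ge k/(60n)$.*

PROOF. Let $s$ be the integer part of $n/(2m)$, so $s\ge1$ and $s\ge n/(4m)$. Let $H$ be uniform on the sequences with exactly $s$ ones. For $0\le j<s$, put $y_j=m/(n-j)$. Since $n\ge2ms\ge2m+s-1$, we have $m/n\le y_j\le\frac12$. Now
$$H(I_1)=\prod_j(1-y_j),\qquad H(I_1I_2)=\prod_j(1-2y_j).$$
Take $a=H(I_1)$. By the union bound, $a\ge1-sm/n\ge\frac12$. Using $1-2y\le(1-y)^2(1-y^2)$,
$$-H(f_a)=a^2-H(I_1I_2)\ge\tfrac14\bigl\{1-(1-m^2/n^2)^s\bigr\}\ge\tfrac14\bigl\{1-e^{-m/(4n)}\bigr\}\ge\frac m{20n}.$$
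Apply (17). □

The main example removes mass from the upper tail of a binomial.

**(19) PROPOSITION.** *If $S=\{0,1\}$, $2\le k\le n$ and $0<\varepsilon\le1$, then*
$$\omega_k(\varepsilon)\ge10^{-6}\,\varepsilon\min\{1,\ (k/n)\log(e/\varepsilon)\}.$$

PROOF. Put
$$x=\min\Bigl\{\frac n{16m},\ \frac18\log\frac1{4\varepsilon}\Bigr\},\qquad x^*=\min\Bigl\{\frac nk,\ \log\frac e\varepsilon\Bigr\}.$$
Then $x^*\le8x+3$, and we must show that $\omega_k(\varepsilon)\ge10^{-6}\varepsilon kx^*/n$. If $x<256$, this follows from (16) and (18). So assume $x\ge256$.

Let $u=1/(4m)$ and $v=(4mx/n)^{1/2}$. Then $v\le\frac12$ and $nuv^2=x$. Let $Q$ and $Q'$ be the laws of $n$ tosses of coins with chances $u$ and $u(1+2v)$ of a 1. Let $A$ be the event that there are at least $nu(1+v)$ ones. By Chebyshev's inequality, $Q'(A)\ge1-2/x\ge\frac12$. Also,
$$\int\Bigl(\frac{dQ'}{dQ}\Bigr)^2dQ=\Bigl(1+\frac{4uv^2}{1-u}\Bigr)^n\le e^{8x}.$$
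The Cauchy–Schwarz inequality gives $Q(A)\ge\frac14e^{-8x}\ge\varepsilon$.

Let $B$ be $Q$ conditioned on $A$. Then $\varepsilon B\le Q$, so
$$P=(1+\varepsilon)Q-\varepsilon B$$
is an exchangeable probability within $2\varepsilon$ of $Q$. Take $a=(1-u)^m$. Then $Q(f_a)=0$, and (17) shows that $d_k(P)\ge\varepsilon B(f_a)$.

The probability $B$ is an average of laws of draws without replacement, from urns of $n$ balls in which the fraction of ones is at least $u(1+v)$. For $2m$ draws with replacement from such an urn, the mean of $f_a$ is at least
$$\{(1-u)^m-(1-u-uv)^m\}^2\ge\{muv(1-2u)^{m-1}\}^2\ge\frac{v^2}{64}=\frac{mx}{16n}.$$
By Theorem 4 of Diaconis and Freedman (1980), the variation distance between $2m$ draws with and without replacement from a two-color urn is at most $8m/n$. Hence
$$B(f_a)\ge\frac mn\Bigl(\frac x{16}-8\Bigr)\ge\frac{mx}{32n}\ge\frac{kx^*}{864n},$$
where the last step uses $m\ge k/3$ and $x^*\le9x$. □

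PROOF OF THEOREM (5). For $\eta>0$, the sequence with $\delta_k=\Delta_k+\eta$ and $\delta_j=2$ for $j\ne k$ is admissible. So (3) gives the upper bound in the first assertion, and (16) gives the lower bound. Also, $\omega_k(\varepsilon)\le2\varepsilon$. In view of (16), the second assertion will follow once (19) is extended to $S$.

Choose a measurable set $A$, and points $s_1\in A$ and $s_0\notin A$. The map $i\mapsto s_i$ carries $\{0,1\}$ into $S$, and the indicator of $A$ is a left inverse. Applied to each coordinate, both maps take mixtures to mixtures, and neither increases variation distance. So $\omega_k(\varepsilon)$ is at least as large for $S$ as for $\{0,1\}$. □

COMPLETION OF THE PROOF OF THEOREM (15). The upper bounds follow as above, and the proof of (16) is unchanged. It remains to transfer (19). Fix orthonormal vectors $\phi_0,\phi_1\in\mathbb C^d$, and associate with each 0–1 sequence the corresponding tensor product of these vectors.

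In the permutation-invariant setting, send an exchangeable $P$ on $\{0,1\}^n$ to the density matrix which is diagonal in these products, with entries given by $P$. In the bosonic setting, send $P$ to $\sum_sP\{\text{exactly }s\text{ ones}\}\,\Pi_s$, where $\Pi_s$ projects onto the sum of the products with $s$ ones.

Both maps preserve norms, and both take mixtures to mixtures. For the second, note that coin tossing with chance $u$ goes to the average over $\alpha\in[0,2\pi]$ of the $n$th power of the pure state
$$(1-u)^{1/2}\phi_0+e^{i\alpha}u^{1/2}\phi_1.$$

In the other direction, measure each factor with the projection onto $\phi_1$ and its complement. This recovers $P$, commutes with passage to $k$ factors, takes mixtures to mixtures, and does not increase distances. So $\omega_k(\varepsilon)$ is at least as large in either quantum setting as it is for coin tossing. □
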